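# On the Cost of Modularity in Hypernetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypernetwork models a family of tasks $y_I$ by a small primary network $g(x;\theta_I)$ whose weights are produced by a second network, $\theta_I=f(I)$. Galanti and Wolf call it modular when $g$ is no larger than a network that fits the tasks one at a time, and their modularity theorem places no limit on $f$. We ask how large $f$ must be, and show that there is no computable bound.

For every locally Lipschitz non-polynomial activation and every $n\ge4$, we construct a target whose tasks are all shallow networks of width $n$. The target is smooth if the activation is. A primary of width $n$ reaches every accuracy $\epsilon$, but the size of the smallest $f$ grows faster than every computable function of $1/\epsilon$. With a primary of width $n+1$, size $\epsilon^{-o(1)}$ suffices. For tasks that are fitted only approximately, uncomputable growth occurs with two ReLU neurons and a two-dimensional $I$. For ReLU primaries it cannot occur when $I$ is one-dimensional. We also prove that modularity is undecidable.

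## 1 Introduction

Many learning problems have two inputs with different roles. A task descriptor $I$, such as a shape or a user, is given once, and the function $y_I=y(\cdot,I)$ is then evaluated at many points $x$. A hypernetwork [2] reflects this structure. A meta-network $f$ runs once per task and outputs the weights of a primary network $g$, which runs once per point. It is therefore attractive to make $g$ as small as possible and to move the remaining work into $f$.

The primary cannot be smaller than a network that fits the hardest task separately. Galanti and Wolf [1] say that *modularity* holds when this limit is attained. Under assumptions on best approximations, they prove a modularity theorem for Sobolev targets [1, Thm. 4]. The proof selects good weights continuously in $I$ and approximates the selection by a sufficiently large $f$, so it gives no bound on $f$. Their one bound on $f$ [1, Thm. 5] assumes that the selection is smooth.

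This leaves a basic question. *If the target is smooth and a modular hypernetwork exists, how large does its meta-network have to be?* One would expect a polynomial in $1/\epsilon$, since that many parameters suffice to approximate the whole target by an ordinary network. We show that the size can exceed every computable function, and that a single neuron of the primary can make the entire difference.

**Contributions.** **(i)** Thm. 2 gives, for every width $n\ge4$ and every non-polynomial activation, a target for which the modular hypernetwork exists but is uncomputably large. One more neuron in the primary makes it subpolynomial. **(ii)** Thm. 3 obtains uncomputable growth for a smooth target with a two-dimensional $I$ and a primary of two ReLU neurons. **(iii)** Thm. 4 shows that no algorithm decides whether a fixed primary is modular for a given target. **(iv)** Thm. 1 delimits the phenomenon. It does not occur for ReLU primaries when $I$ is one-dimensional, and widening the primary by a factor $\dim I+1$ always gives a polynomial $f$.

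In short, modularity and parameter efficiency are separate properties, and insisting on the first can destroy the second.

**Related Work.** The comparison of hypernetworks with embedding methods in [1] was carried over to operator learning in [5]. Zhang [6] determines the sharp rates when the weights are an affine function of a freely chosen code. Requiring weights to depend continuously on the target is known to change approximation rates [3, 4]. The bounds in these works are polynomial in $1/\epsilon$. We know of no earlier superpolynomial lower bound on $f$ for a Lipschitz target in fixed dimension.

Continuous near-best approximation can be impossible on a whole $L^p$ space [7], and weights need not depend stably on the function they realize [8]. In our growth theorems, continuous selections exist at every accuracy, and the issue is their cost. Hardness results for training [9, 10] concern finding weights. Our lower bounds concern the existence of a small network, with arbitrary real weights.

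We use two undecidability theorems: that of Čadek, Krčál, Matoušek, Vokřínek and Wagner for extending maps into $S^2$ [11], and that of Novikov and Boone for the word problem [12]. Franek and Krčál [13] transferred the first to robust solutions of equations, and our passage to polynomials is similar to theirs. Deriving uncomputable geometric complexity from undecidability is an idea developed by Nabutovsky [14].

Several ingredients also have earlier sources. Şimşek et al. [16] showed that a spare neuron connects permuted copies of a network, and the complex in our Lem. 5 is a Hom complex in the sense of [17]. The two-neuron construction adapts the set-splitting gadget of Blum and Rivest [15]. Eliminating ridge functions by finite differences [18] and covering by shifted grids [19] are classical.

## 2 Problem Setup

A target is a continuous function $y:\mathcal X\times\mathcal I\to\mathbb R$, where $\mathcal X=[-1,1]^{m_1}$ and $\mathcal I=[-1,1]^{m_2}$. Its tasks are the functions $y_I=y(\cdot,I)$.

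A **primary** $\mathcal G=\{g(\cdot;\theta):\theta\in\mathbb R^{N_g}\}$ is a fully connected architecture with activation $\sigma$ and a linear output. We write $\mathcal G_n$ for the shallow primary of width $n$,
$$g(x;\theta)=\sum_{j=1}^n a_j\,\sigma(\langle w_j,x\rangle+b_j).$$
We call the $a_j$ outer weights and the $w_j$ inner weights.

A **meta-network** is a fully connected ReLU network $f:\mathcal I\to\mathbb R^{N_g}$ with an affine output layer. Its depth, widths and real weights are unrestricted. Its size $N_f$ is its number of parameters.

### 2.1 Terminology and Notations

A *selector* is a continuous map $S:\mathcal I\to\mathbb R^{N_g}$. Its *error* for $y$ is $\sup_I\|g(\cdot;S(I))-y_I\|_\infty$. The error of fitting each task separately is
$$d(\mathcal G;y):=\sup_{I}\inf_\theta\|g(\cdot;\theta)-y_I\|_\infty .$$
We study the cost of matching it with a hypernetwork:
$$N(\epsilon;y,\mathcal G):=\min\{N_f:\ f\text{ has error at most }d(\mathcal G;y)+\epsilon\}.$$

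**Definition 1 (Modularity).** $\mathcal G$ is *modular for $y$* if $N(\epsilon;y,\mathcal G)<\infty$ for all $\epsilon>0$.

ReLU networks are dense in the continuous maps, so this says that selectors have errors arbitrarily close to $d(\mathcal G;y)$. It is the notion described in the introduction of [1], applied to an individual target. In [1, Thm. 4] the primary is sized for the worst function of a Sobolev ball, so our results do not contradict that theorem.

**Definition 2 (Uncomputable growth).** A finite-valued function $N(\epsilon)$ *grows uncomputably* if, for every computable $B:\mathbb N\to\mathbb N$, we have $N(1/k)>B(k)$ for all sufficiently large $k$.

"Smooth" means $C^\infty$. We write $\operatorname{clip}(t)=\min(1,\max(0,t))$. We fix a smooth computable $\chi:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. A *machine* is a two-symbol Turing machine started on a blank tape.

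**Assumptions.** Throughout, $\sigma$ is locally Lipschitz. We do not use the assumptions of [1] on best approximations.

## 3 When the Meta-Network Is Bounded

We begin with two situations in which the expected behavior occurs. The arguments are elementary, and they show where a lower bound has to be sought.

**Theorem 1.** *Let $y$ be Lipschitz and let $\mathcal G$ be any primary.*

*(a) If every hidden layer of $\mathcal G$ is widened by a factor $m_2+1$, then error $d(\mathcal G;y)+\epsilon$ is achieved with $N_f$ polynomial in $1/\epsilon$.*

*(b) Let $m_2=1$. If a selector with values in $[-R,R]^{N_g}$ has error $\eta$, then error $\eta+\epsilon$ is achieved with $N_f=O(\epsilon^{-N_g-1})$. The constant does not depend on the selector.*

*(c) Let $m_2=1$ and $\sigma=\mathrm{ReLU}$. If $\mathcal G$ is modular for $y$, then $N(1/k;y,\mathcal G)$ is bounded by a computable function of $k$.*

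Proofs of all theorems appear in the appendix.

## 4 The Cost of Modularity

### 4.1 Comparing widths $n$ and $n+1$

Our main result concerns the most favorable setting for modularity, in which every task is represented exactly by the primary.

**Theorem 2 (Cost of modularity).** *Let $\sigma$ be non-polynomial, $n\ge4$, $m_1=3$ and $m_2=9$. There is a Lipschitz target $y$, smooth if $\sigma$ is smooth, such that:*

*(a) Every task belongs to $\mathcal G_n$, and $d(\mathcal G_{n-1};y)>0$.*

*(b) $\mathcal G_n$ is modular for $y$, and $N(\epsilon;y,\mathcal G_n)$ grows uncomputably.*

*(c) $N(\epsilon;y,\mathcal G_{n+1})=O(\epsilon^{-\delta})$ for every $\delta>0$.*

The theorem covers ReLU, the sigmoid and $\tanh$. For the last two, a constant multiple of $y$ lies in any prescribed Sobolev ball $\mathcal W_{r,m}$ of [1]. Since $y$ is Lipschitz, an embedding method $q(x,e(I))$ with $e(I)=I$ approximates it with polynomially many parameters [20]. The modular hypernetwork is therefore uncomputably larger than this baseline.

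The lower bound is not an artifact of taking $f$ to be a ReLU network. Bounded Lipschitz maps are approximated by ReLU networks of polynomial size. Hence, among selectors with values in a fixed large box, the Lipschitz constant needed for error $\epsilon$ also grows uncomputably.

**Proof sketch of Thm. 2.** Take $n=4$. The argument has three steps.

**(i)** A sum of two neurons can be stored in four slots in many ways, by duplicating neurons and dividing their outer weights. These ways form a 2-sphere. We build a three-parameter family of tasks whose central members leave the point of the sphere free, and whose outer members prescribe it.

**(ii)** We reparameterize this family by a polynomial in $I$. A selector must then extend a prescribed map into $S^2$, and by [11] this can encode the halting of any machine. Whether a meta-network of a given size succeeds is decidable, so the required size has no computable bound. We combine the hardest halting instances, with rapidly decreasing amplitudes, into one target.

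**(iii)** A fifth slot allows the sphere to be contracted. The family then has one smooth selector, which serves all instances.

### 4.2 Two-dimensional tasks

By Thm. 1(c), uncomputable growth for a ReLU primary requires $m_2\ge2$. This threshold is attained.

**Theorem 3.** *Let $\sigma=\mathrm{ReLU}$ and $m_2=2$. For some $m_1$ there is a smooth target $y$ such that a selector for $\mathcal G_2$ has error exactly $d(\mathcal G_2;y)$, and $N(\epsilon;y,\mathcal G_2)$ grows uncomputably.*

Here $d(\mathcal G_2;y)>0$. An optimal selector exists, but none is Lipschitz. Thus the smoothness of the selector, assumed in [1, Thm. 5], does not follow from its existence and the smoothness of the target.

### 4.3 Deciding modularity

**Theorem 4.** *In the setting of either Thm. 2 or Thm. 3, with $\mathcal G=\mathcal G_n$ or $\mathcal G_2$ respectively, there are $c'>0$ and an algorithm that turns a machine $M$ into an explicit formula for a target $y^M$, such that:*

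- *if $M$ halts, some selector has error $d(\mathcal G;y^M)$;*
- *otherwise, every selector has error greater than $d(\mathcal G;y^M)+c'$.*

*In particular, modularity is undecidable. In the first setting, $y^M$ is specified by four rational polynomials and all of its tasks belong to $\mathcal G_n$.*

## 5 Conclusions

The existence of a modular hypernetwork gives no computable control on its size, even for a smooth target and a primary with four neurons. A small surplus in the primary can remove this cost, and a factor of $m_2+1$ always does.

These are worst-case results. They use the continuity of $f$ and an error that is uniform over tasks, and they make no claim about typical data. We have not optimized the dimension $9$ in Thm. 2 or the constant $m_1$ in Thm. 3. We do not know whether uncomputable growth occurs for exactly representable tasks when $m_2=2$.

## A Preliminaries

### A.1 Cited Results

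**Extension problem** ([11, Thm. 1.1(a) and its proof], with [23]). From a machine $M$ one can compute finite simplicial complexes $A\subseteq K$ with $\dim K=4$, and a simplicial map $\phi$ from $A$ to a fixed triangulated 2-sphere. The map $\phi$ extends continuously to $K$ if and only if $M$ halts.

**Word problem** ([12], applied to a triangulated presentation complex). There is a fixed finite 2-dimensional simplicial complex $\Sigma$ with the following property. From $M$ one can compute a closed edge path in $\Sigma$ that is null-homotopic if and only if $M$ halts.

**Homotopy extension** (Borsuk). Consider two homotopic maps from a closed subset of a compact metric space into an open subset of a Euclidean space. If one extends to the whole space, with values in that open set, then so does the other.

**Real algebra** [21]. The first-order theory of the ordered field $\mathbb R$ is decidable. The connected components of a semialgebraic set defined over $\mathbb Q$ can be computed.

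**Busy beavers** [22]. The longest running time of a halting $i$-state machine eventually exceeds every computable function of $i$.

**Smooth approximation** [20, Thm. 1]. A function in the unit ball of $W^{r,\infty}$ on an $m$-dimensional cube is approximated within $\epsilon<1/2$ by a ReLU network with $O(\epsilon^{-m/r}\log(1/\epsilon))$ weights and units. Rewriting a network with $U$ units in layered, fully connected form takes $O(U^3)$ parameters.

### A.2 From Halting to Growth

Both lower bounds use the following scheme.

**Definition 3 (Encoding).** Fix a primary. An *encoding* consists of a smooth $y^0:\mathcal X\to\mathbb R$, a parameter vector $\theta_0$, a number $\eta\ge0$ and rationals $c,\alpha_0>0$. It also assigns to each machine $M$ a function $z^M:\mathcal X\times\mathcal I\to\mathbb R$ and a condition $W_M$ on selectors. We require the following for all $0<\alpha\le\alpha_0$.

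- **(E1)** The functions $z^M$ are uniformly bounded and vanish for $I$ near $\partial\mathcal I$. There is a computable integer $\kappa(M)\ge1$ such that $z^M$ is $C\kappa(M)$-Lipschitz.
- **(E2)** If $M$ halts, some selector that equals $\theta_0$ near $\partial\mathcal I$ has error at most $\eta$ for $y^0+\alpha z^M$.
- **(E3)** If a selector has error at most $\eta+c\alpha$ for $y^0+\alpha z^M$, then its composition with some linear map of $\mathbb R^{N_g}$ satisfies $W_M$.
- **(E4)** If some selector satisfies $W_M$, then $M$ halts.
- **(E5)** Given $M$ and $N$, it is decidable whether a meta-network of size at most $N$ satisfies $W_M$.

The encoding is *smooth* if also $\|z^M\|_{C^r}\le C_r\kappa(M)^r$ for all $r$. The constants $C,C_r$ do not depend on $M$.

For $i\ge1$, the cubes $\mathcal I_i=2^{-i}e_1+2^{-i-2}\mathcal I$ are disjoint subsets of $\mathcal I\setminus\{0\}$. Let $T_i:\mathcal I_i\to\mathcal I$ be the natural affine bijection, and put
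$$D_i=2^{i+2}\max\{\kappa(M): M\text{ has at most }i\text{ states}\},\qquad \alpha_i=\alpha_0D_i^{-i}.$$
The sequence $\alpha_i$ is computable and decreases to $0$.

**Lemma 1.** *For any encoding there are halting $i$-state machines $M_i$ such that the target*
$$y(x,I)=\begin{cases}y^0(x)+\alpha_i\,z^{M_i}(x,T_iI),& I\in\mathcal I_i,\\ y^0(x),& I\notin\bigcup_i\mathcal I_i\end{cases}\tag{1}$$
*has the following properties. It is Lipschitz, and it is smooth if the encoding is smooth. The least size $N'(\epsilon)$ of a meta-network with error at most $\eta+\epsilon$ is finite and grows uncomputably.*

*Proof.* By (E2), the density of ReLU networks and (E3), every halting $M$ has a meta-network that satisfies $W_M$. Let $\nu(M)$ be the least size of such a network. Let $M_i$ maximize $\nu$ among the halting $i$-state machines.

We claim that $\nu(M_i)$ eventually exceeds any computable $B(i)$. By (E5), we can list the $i$-state machines for which a network of size at most $B(i)$ satisfies $W_M$. By (E4) they all halt, so their longest running time is a computable function of $i$. If $\nu(M_i)\le B(i)$, the list contains every halting $i$-state machine. By Radó's theorem, this happens for only finitely many $i$.

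*Regularity.* Extend the $i$-th perturbation in (1) by zero. It is $C\alpha_0D_i^{1-i}$-Lipschitz. In the smooth case its $C^r$ norm is at most $C_r\alpha_0D_i^{r-i}$. These bounds are summable, since $D_i\ge2$.

*Finiteness.* By (E1) and (E2), $\|g(\cdot;\theta_0)-y^0\|_\infty\le\eta$. Use the selectors of (E2) on $\mathcal I_1,\dots,\mathcal I_i$, and use $\theta_0$ elsewhere. This is a selector with error $\eta+O(\alpha_{i+1})$. Approximating it by a meta-network shows that $N'(\epsilon)<\infty$.

*Growth.* Let $B$ be computable and, without loss of generality, nondecreasing. For large $k$, choose $i$ with $c\alpha_{i+1}<1/k\le c\alpha_i$. If $f$ has error at most $\eta+1/k$, then (E3) applies to $f\circ T_i^{-1}$. Composing with affine maps does not change the architecture. Hence, for large $k$,
$$N'(1/k)\ge\nu(M_i)>B\big(\lceil 1/(c\alpha_{i+1})\rceil\big)\ge B(k).\qquad\blacksquare$$

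The sequence $M_i$ is not computable. To exceed one prescribed computable $B$, however, it can be chosen computably. For large $i$, enumerate the halting $i$-state machines until (E5) certifies the middle inequality above.

## B Proofs of the Main Results

### B.1 Proof of Thm. 1

**(a)** Let $h>0$ and $s=h/(2m_2+2)$. For $i=0,\dots,m_2$, consider the grid with walls $\{I_l\in 2is+h\mathbb Z\}$, $1\le l\le m_2$. Let $\delta_i(I)$ be the distance from $I$ to these walls. Each coordinate of $I$ is at distance less than $s$ from at most one of the sets $2is+h\mathbb Z$. Therefore $\max_i\delta_i(I)\ge s$. Put
$$\beta_i=\operatorname{clip}(2\delta_i/s-1),\qquad \lambda_i=\max_{j\le i}\beta_j-\max_{j<i}\beta_j,$$
where an empty maximum is $0$. Then $0\le\lambda_i\le\beta_i$ and $\sum_i\lambda_i=1$.

For each grid cell $C$ that meets $\mathcal I$, choose $\theta_C$ that fits all tasks in $C$ within $d(\mathcal G;y)+O(h)$. Regard the widened primary as a sum of $m_2+1$ copies of $\mathcal G$. On a cell $C$ of grid $i$, give copy $i$ the hidden parameters of $\theta_C$ multiplied by $\operatorname{clip}(2\delta_i/s)$, and the output parameters of $\theta_C$ multiplied by $\lambda_i$.

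Both factors vanish on the walls, so this is a selector. The first factor equals $1$ whenever $\lambda_i>0$. The primary thus computes a convex combination of functions that are each within $d(\mathcal G;y)+O(h)$ of $y_I$.

Each coordinate of the selector is piecewise linear with $O(h^{-m_2})$ affine pieces. By [24], it is a maximum of minima of these pieces, with one minimum per cell of the arrangement of hyperplanes on which two pieces agree. It is therefore a ReLU network of size polynomial in $1/h$. Take $h$ proportional to $\epsilon$.

**(b)** Divide $\mathcal I$ into $O(1/h)$ intervals of length at most $h$, and cover $[-R,R]^{N_g}$ by $O(h^{-N_g})$ closed grid cubes of side $h$. Let $S$ be the selector and $J$ one of the intervals. The cubes that meet $S(J)$ have a connected intersection graph.

Join the values of $S$ at the endpoints of $J$ by a polygonal path through centers of these cubes, visiting each center at most once. This path stays within $O(h)$ of $S(J)$. Together, the paths form a selector with error $\eta+O(h)$ and $O(h^{-N_g-1})$ segments. It is a shallow ReLU network whose size has the same order.

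**(c)** Let the integer $L\ge1$ bound $|y|$ and its Lipschitz constant, and write $d=d(\mathcal G;y)\le L$. Divide $\mathcal I$ into closed intervals $J_i$ of length $1/(Lk)$. From a finite list computable from $L$ and $k$, choose rational piecewise linear functions $z_i$ with $\|z_i-y_I\|_\infty\le2/k$ for $I\in J_i$. Put $\eta=\lceil kd\rceil/k$ and
$$E_i=\{\theta:\|g(\cdot;\theta)-z_i\|_\infty<\eta+4/k\}.$$
These sets are open and semialgebraic. A selector with error at most $d+1/k$ maps $J_i$ into $E_i$. Hence there are components $C_i$ of $E_i$ with $C_i\cap C_{i+1}\ne\emptyset$ for all $i$.

Conversely, such a chain of components yields a rational polygonal path $f$ with $f(J_i)\subseteq E_i$. Any such path has error at most $d+7/k$. The existence of a chain is decidable, and when a chain exists, a path can be found by enumeration. Take the largest size found over the finitely many possible data $((z_i),\eta)$ that admit a chain. This is a computable bound on $N(7/k;y,\mathcal G)$. $\blacksquare$

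### B.2 A Three-Parameter Family of Tasks

In this subsection and the next, $\sigma$ is non-polynomial, $m_1=3$ and $n\ge4$. Put $q=2n-1$. Fix an integer $b$ such that $\sigma$ is not a polynomial of degree less than $q$ on $(b-1,b+1)$. Such an integer exists because these intervals overlap and cover $\mathbb R$. A *cone* is an open subset of $\mathbb R^3\setminus\{0\}$ that is invariant under multiplication by nonzero scalars.

**Lemma 2.** *Let $z(x)=\sum_{i=1}^{l}c_i\sigma(\langle u_i,x\rangle+b)$, where $l\le n$, $c_1\ne0$, and the $u_i$ are distinct and have first coordinate $1$. Let $U$ be a cone containing $u_1$. Then every member of $\mathcal G_n$ that is sufficiently close to $z$ has an inner weight in $U$.*

*Proof.* Remove from $U$ the lines through $u_2,\dots,u_l$. Let $\delta>0$ be the radius of a ball around $u_1$ that remains in $U$. If $w\notin U$, then $\mathbb Rw$ misses $U$, so the projection of $u_1$ onto $w^\perp$ has length at least $\delta$. Hence there is a vector $v$ with
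$$\langle w,v\rangle=0,\qquad\langle u_1,v\rangle=1,\qquad|v|\le1/\delta .$$

Choose $\tau$ and $h>0$ with $|\tau|+qh/\delta\le1$ and
$$\Delta:=\sum_{i=0}^q(-1)^{q-i}\binom qi\sigma(b+\tau+ih)\ne0 .$$
This is possible, since otherwise the $q$-th distributional derivative of $\sigma$ would vanish on $(b-1,b+1)$.

Suppose that no inner weight of $\theta$ lies in $U$. Pad the list $w_1,\dots,w_n,u_2,\dots,u_l$ with zero vectors to length $q$, and take corresponding vectors $v_1,\dots,v_q$. Apply the $q$ finite differences with steps $hv_i$ to $z-g(\cdot;\theta)$ at the point $\tau e_1$. All evaluation points lie in $\mathcal X$.

Every neuron except the one with weight $u_1$ is annihilated, and the result is $c_1\Delta$. Thus $\|z-g(\cdot;\theta)\|_\infty\ge2^{-q}|c_1\Delta|$, a bound independent of $\theta$. $\blacksquare$

Let $H=\{p\in\mathbb R^4:\sum_jp_j=0\}$. A unit vector $p\in H$ with largest coordinate $t$ satisfies
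$$4t^2+1=\sum_j(t-p_j)^2\le\Big(\sum_j(t-p_j)\Big)^2=16t^2,$$
so $t>1/4$. Thus, for $p\in H\setminus\{0\}$, the vector $v=4p/|p|$ has a coordinate above $1$ and a coordinate below $-1$. For $j\le4$ define
$$t_j=\chi(v_j)-\chi(-v_j),\qquad \beta_j^\pm=\frac{\chi(\pm v_j-1)}{\sum_{i\le4}\chi(\pm v_i-1)},\qquad s_j=\chi(|p|-j).$$
Then $\beta^+$ and $\beta^-$ are probability vectors, and $\beta_j^\pm>0$ implies $t_j=\pm1$. Also, $t_j$ has the sign of $p_j$. For $5\le j\le n$ put $t_j=j$.

Let $\Theta(p)$ be the parameter vector of $\mathcal G_n$ with all biases equal to $b$ and
$$w_j=(1,\,t_j,\,js_4),\qquad a_j=\begin{cases}(1-s_4)(\beta_j^++\beta_j^-)+s_4,&j\le4,\\1,&j\ge5.\end{cases}$$
Put $Y_p=g(\cdot;\Theta(p))$ and $\Gamma=\{-1,1\}\cup\{5,\dots,n\}$. For $0<|p|\le4$ we have
$$Y_p(x)=\sum_{k\in\Gamma}\sigma(x_1+kx_2+b),\tag{2}$$
and we define $Y_0$ by the same formula. For $|p|\ge5$, the vector $\Theta(p)$ depends only on $p/|p|$.

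The map $\Theta$ has no continuous extension to $p=0$. One more neuron removes this singularity.

**Lemma 3.** *There is a smooth map $\Theta^+$ from $H$ to the parameters of $\mathcal G_{n+1}$ with $g(\cdot;\Theta^+(p))=Y_p$ for all $p\in H$. It is bounded, as is each of its derivatives.*

*Proof.* Keep neurons $5,\dots,n$ as in $\Theta$, and set all biases to $b$. Put $w_{n+1}=(1,1,0)$ and $a_{n+1}=1-s_3$. For $j\le4$ put
$$w_j=(1,\ s_2t_j+s_2-1,\ js_4),\qquad a_j=(1-s_4)\Big(s_3\beta_j^++s_1\beta_j^-+\frac{1-s_1}4\Big)+s_4 .$$
This map is constant for $0<|p|\le1$, so it extends smoothly to $0$. It is homogeneous of degree $0$ for $|p|\ge5$, which gives the bounds. For $|p|\ge4$ it is $\Theta(p)$ together with a neuron of outer weight $0$.

For $|p|\le4$ it realizes (2), as we check in three ranges.

- If $3\le|p|\le4$, the direction $(1,1,0)$ has total outer weight $s_3+(1-s_3)=1$, and $(1,-1,0)$ has total weight $1$.
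- If $2\le|p|\le3$, then $a_{n+1}=1$ and $a_j=\beta_j^-$. Whenever $a_j>0$ we have $t_j=-1$, so $w_j=(1,-1,0)$.
- If $|p|\le2$, then $a_{n+1}=1$, all of $w_1,\dots,w_4$ equal $(1,-1,0)$, and $\sum_{j\le4}a_j=1$. $\blacksquare$

Write $w=(w^{(1)},w^{(2)},w^{(3)})$. For $k\in\Gamma$ and $1\le j\le n$, define the cones
$$U_k=\{w:|w^{(2)}-kw^{(1)}|<\tfrac12|w^{(1)}|\},\qquad V_j=\{w:|w^{(3)}-jw^{(1)}|<\tfrac12|w^{(1)}|\}.$$
The $U_k$ are pairwise disjoint, and so are the $V_j$.

Let $\Omega$ be the set of parameters of $\mathcal G_n$ for which every $U_k$ contains an inner weight. We call $\theta\in\Omega$ *aligned with* $p$ if two conditions hold:

- for $k\ge5$, we have $w_j\in U_k$ exactly when $j=k$;
- for $j\le4$, $w_j\in U_{\pm1}$ implies $\pm p_j>0$.

**Lemma 4.** *There is a rational $c>0$ such that $\|g(\cdot;\theta)-Y_p\|_\infty\le c$ implies the following.*

*(a) $\theta\in\Omega$.*

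*(b) If $|p|\ge5$, each $V_j$ contains exactly one of $w_1,\dots,w_n$. If the neurons are numbered so that $w_j\in V_j$, then $\theta$ is aligned with $p$.*

*Proof.* It suffices to prove (a) on the compact shell $4\le|p|\le5$, and (b) on the sphere $|p|=5$.

Fix $p$ in the shell, and merge the neurons of $\Theta(p)$ that have equal inner weights. All outer weights are nonnegative, and every $U_k$ contains the inner weight of a neuron with positive outer weight. Lem. 2 gives (a) with a constant depending on $p$. Half of this constant works in a neighborhood of $p$, since $p\mapsto Y_p$ is continuous. Compactness gives a uniform constant.

Now let $|p|=5$. Then $\Theta(p)$ has outer weights $1$ and distinct inner weights $(1,t_j,j)$. By Lem. 2, any network close enough to $Y_p$ has, for each $j$, an inner weight $w\in V_j$ with $|w^{(2)}/w^{(1)}-t_j|<1/4$. By the continuity of $t_j$ and compactness, one constant works for the whole sphere once $1/4$ is replaced by $1/2$.

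There are $n$ disjoint cones $V_j$ and $n$ neurons, so each cone contains exactly one inner weight. After renumbering, $|w_j^{(2)}/w_j^{(1)}-t_j|<1/2$ for all $j$. For $j\ge5$ this says that $w_j\in U_j$. For $j\le4$ it excludes every $U_k$ with $k\ge5$. It also shows that $w_j\in U_{\pm1}$ forces $\pm t_j>0$, and hence $\pm p_j>0$. $\blacksquare$

**Lemma 5.** *There is a continuous $\rho:\Omega\to H\setminus\{0\}$ such that $\langle\rho(\theta),p\rangle>0$ whenever $\theta$ is aligned with $p$.*

*Proof.* Let $Z$ be the space of tuples $(\mu^k)_{k\in\Gamma}$ of probability vectors on $\{1,\dots,n\}$ with pairwise disjoint supports. It is a finite cell complex whose cells are products of simplices on disjoint vertex sets. Its dimension is $n-|\Gamma|=2$.

Let $Z_0$ be the subcomplex on which $\mu^k$ is the point mass at $k$ for all $k\ge5$. On $Z_0$, the difference $\mu^{1}-\mu^{-1}$ is supported on $\{1,\dots,4\}$ and defines a map into $H\setminus\{0\}$. This space is simply connected and $\dim Z=2$. The map therefore extends, cell by cell, to all of $Z$.

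Map $\Omega$ continuously to $Z$ by taking $\mu^k_j$ proportional to $\operatorname{dist}(w_j,\mathbb R^3\setminus U_k)$, and let $\rho$ be the composition. If $\theta$ is aligned with $p$, its image lies in $Z_0$. Moreover, $\mu^{\pm1}$ is supported where $\pm p_j>0$. Hence $\langle\mu^1-\mu^{-1},p\rangle>0$. $\blacksquare$

### B.3 Proof of Thm. 2

We first place the extension problem inside the task cube $\mathcal I=[-1,1]^9$.

**Lemma 6.** *From a machine $M$ one can compute rational polyhedra $A\subseteq K\subseteq\mathcal I$, with $A$ nonempty and connected, and rational polynomial maps $P:\mathcal I\to H$ and $Q:\mathcal I\to\mathbb R$, such that:*

*(a) $Q>1$ on $K$, $Q<-1$ on $\partial\mathcal I$, and $|P|\ge5$ on $A$.*

*(b) If $M$ halts, there is a continuous $F:\{Q\ge0\}\to H\setminus\{0\}$ with $Y_{F(I)}=Y_{P(I)}$.*

*(c) If a continuous $E:K\to H\setminus\{0\}$ satisfies $\langle E,P\rangle>0$ on $A$, then $M$ halts.*

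*Proof.* Take $(K,A,\phi)$ from Sec. A.1, adding an isolated vertex to $A$ and $K$ if $A$ is empty. Join the components of $A$ by new edge paths, added to both complexes, and extend $\phi$ simplicially over them. This does not affect extendability.

By Steinitz's theorem, the target sphere is the boundary of a rational convex polytope around the origin of $H$. Scale it so that $|\phi|\ge6$. By radial projection, $\phi$ extends to a map $K\to H\setminus\{0\}$ if and only if $M$ halts.

Embed $K$ in the interior of $\mathcal I$ by placing its vertices at rational points of the moment curve. Cut $\mathcal I$ by rational hyperplanes so that each simplex of $K$ is a union of cells, and subdivide barycentrically. In the resulting triangulation of $\mathcal I$, both $A$ and $K$ are full subcomplexes.

Let $\lambda_v(I)$ be the barycentric coordinates of $I$. Summing over vertices, put
$$\mu_K=\sum_{v\in K}\lambda_v,\qquad \pi_K=\frac1{\mu_K}\sum_{v\in K}\lambda_v\,v,\qquad \Phi=\sum_{v\in A}\lambda_v\,\phi(v),$$
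and define $\mu_A,\pi_A$ in the same way. By fullness, $\pi_K$ maps $\{\mu_K>0\}$ into $K$. Where $\mu_A>0$, we have $\pi_A\in A$ and $\Phi=\mu_A\,\phi\circ\pi_A$, and the points $\pi_A,\pi_K$ lie in a common simplex of $K$.

Using Bernstein polynomials, compute $P$ and $Q$ with $|P-\Phi|<1$ and $|Q-(4\mu_K-2)|<1$ on $\mathcal I$. Then (a) holds.

For (c), straight-line homotopies in $H\setminus\{0\}$ join $E|_A$ to $P|_A$, and $P|_A$ to $\phi$. By homotopy extension, $\phi$ extends to $K$, so $M$ halts.

For (b), let $E$ extend $\phi$ to $K$. Put $C=\{Q\ge0\}$ and $C'=C\cap\{|P|\ge4\}$. On $C$ we have $\mu_K>0$, so $E\circ\pi_K$ is defined there. On $C'$ we have $\langle\Phi,P\rangle>0$, and in particular $\mu_A>0$. Hence, as maps $C'\to H\setminus\{0\}$,
$$E\circ\pi_K\ \simeq\ E\circ\pi_A=\Phi/\mu_A\ \simeq\ P .$$
So $P|_{C'}$ extends to a map $F_0:C\to H\setminus\{0\}$. Put $F=\max(|P|,4)\,F_0/|F_0|$. On $C'$ we have $F=P$. Elsewhere $|F|=4$ and $|P|<4$, so (2) applies to both. $\blacksquare$

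**The encoding.** Take $y^0=0$, $\eta=0$, $\alpha_0=1$ and $c$ from Lem. 4. Let $\theta_0$ have zero inner and outer weights and biases $b$. Define
$$z^M(x,I)=\chi(Q(I))\,Y_{P(I)}(x).$$
A selector $S$ satisfies $W_M$ if $S(K)\subseteq\Omega$ and $S(I)$ is aligned with $P(I)$ for every $I\in A$.

*(E1).* In $\Theta^+(P(I))$, multiply the outer weights by $\chi(Q(I))$ and the inner weights by $\chi(Q(I)+1)$. The second factor is $1$ wherever the first is nonzero, and both vanish near $\partial\mathcal I$. This gives a smooth selector $S^M$ for $\mathcal G_{n+1}$ that represents $z^M$ exactly and takes values in a fixed box.

Let $\kappa(M)\ge1$ be a computable integer bound on all partial derivatives of $P$ and $Q$ on $\mathcal I$. The chain rule and Lem. 3 give
$$\|S^M\|_{C^r}\le C_r\,\kappa(M)^r.\tag{3}$$
Since $z^M(x,I)=g(x;S^M(I))$, property (E1) follows, and the encoding is smooth if $\sigma$ is.

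*(E2).* Extend the inner and outer weights of $\Theta\circ F$ continuously from $\{Q\ge0\}$ to $\mathcal I$, preserving their bounds, and keep the biases equal to $b$. Multiply the outer weights by $\alpha\chi(Q)$ and the inner weights by $\chi(Q+1)$. This selector represents $\alpha z^M$ exactly and equals $\theta_0$ near $\partial\mathcal I$.

*(E3).* Divide the outer weights by $\alpha$. For $I\in K$, the resulting network is within $c$ of $Y_{P(I)}$, so its parameters lie in $\Omega$. For $I\in A$, Lem. 4(b) matches the neurons with the cones $V_j$. The matching is locally constant because the cones are open, and hence constant because $A$ is connected. A single renumbering of the neurons therefore gives $W_M$.

*(E4).* Apply Lem. 6(c) to $E=\rho\circ S$, with $\rho$ from Lem. 5.

*(E5).* There are finitely many architectures of size at most $N$. For each one, the existence of weights satisfying $W_M$ is a first-order sentence over $\mathbb R$ with rational coefficients.

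**Parts (a) and (b).** Let $y$ be the target of Lem. 1. Each task is a multiple of some $Y_p$, so it lies in $\mathcal G_n$. Hence $d(\mathcal G_n;y)=0=\eta$, and Lem. 1 gives both the regularity of $y$ and part (b).

Since $A\neq\emptyset$, some task equals $\alpha_1Y_p$ with $|p|\ge5$. By Lem. 4(b), approximating it within $c\alpha_1$ requires $n$ nonzero inner weights. This proves (a).

**Part (c).** Fix $r$. For small $\epsilon$, let $i$ be the largest index with $\alpha_i>\epsilon$. We may assume that $i\ge r$.

On $\mathcal I_l$, for $l\le i$, use $S^{M_l}\circ T_l$ with its outer weights multiplied by $\alpha_l$. Elsewhere use zero weights and biases $b$. This is a smooth selector for $\mathcal G_{n+1}$ with values in a fixed box, and its error is $O(\alpha_{i+1})=O(\epsilon)$. By (3), its $C^r$ norm is $O(D_i^r)$. This is $O(1/\epsilon)$, because $D_i^r\le D_i^i=1/\alpha_i$.

By smooth approximation, the selector is within $\epsilon$ of a meta-network of size
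$$O\Big(\big(\epsilon^{-18/r}\log(1/\epsilon)\big)^3\Big).$$
Since $g$ is Lipschitz on bounded sets, this meta-network has error $O(\epsilon)$. As $r$ is arbitrary, (c) follows. $\blacksquare$

### B.4 Proof of Thm. 3

Now $\sigma=\mathrm{ReLU}$ and the primary is $\mathcal G_2$. We define $\Omega$, $\rho$ and $\Theta$ anew, with the complex $\Sigma$ of Sec. A.1 in the role of the sphere.

Let $\Sigma$ have vertices $1,\dots,m$, where we may assume $m\ge7$, and take $m_1=m$. We identify $\Sigma$ with the set of probability vectors whose support is a face. Put $e_0=0$. For nonempty $T\subseteq\{0,\dots,m\}$, let $\xi_T\in\mathcal X$ be the barycenter of $\{e_i:i\in T\}$. We mark the following distinct points:

- the *positive* points $e_0,\dots,e_m$;
- the *negative* points $\xi_{\{1,\dots,m\}}$ and $\xi_{\{0\}\cup T}$, for all nonempty non-faces $T$ of $\Sigma$;
- the *switches* $\xi_{\{0,i\}}$, for $1\le i\le m$.

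Choose a smooth $y^0$ that equals $1$ at the positive points, equals $-1$ at the other marked points, and satisfies $|y^0|<1$ elsewhere. For each marked point, fix a smooth function that equals $1$ there and $0$ at the other marked points. For $u\in[0,1]^m$, let $\zeta_u$ be the linear combination of these functions with value $7/8$ at the positive points, $1/8$ at the negative points, and $1/8+u_i$ at switch $i$.

We will use the following observation.

$(*)$ *If some outer weight is nonpositive, then $\{x:g(x;\theta)\ge t\}$ is convex for each $t>0$.*

To see this, let $\ell_1,\ell_2$ be the affine preactivations, and suppose $a_2\le0$. If $a_1\le0$, the set is empty. Otherwise it equals $\{a_1\ell_1+a_2\sigma(\ell_2)\ge t\}$, a superlevel set of a concave function.

Let $\Omega$ be the set of $\theta$ with $g\ge3/4$ at the positive points and $g\le1/4$ at the negative points.

**Lemma 7.** *There is a continuous map $\rho:\Omega\to\Sigma$, semialgebraic over $\mathbb Q$, such that $\rho_i(\theta)=0$ whenever $g(\xi_{\{0,i\}};\theta)\le1/4$.*

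*Proof.* Let $\theta\in\Omega$. The negative point $\xi_{\{1,\dots,m\}}$ lies in the convex hull of the positive points, so both outer weights are positive by $(*)$. Thus $g=\sigma(L_1)+\sigma(L_2)$ with $L_j=a_j\ell_j$.

Put $R_j=\{i:L_j(e_i)>1/4\}$. Then $R_1\cup R_2=\{0,\dots,m\}$, and $g(\xi_T)>1/4$ whenever $T\subseteq R_j$. It follows that neither set contains $\{1,\dots,m\}$. It also follows that if $0\in R_j$, then $R_j\setminus\{0\}$ is empty or a face.

If both sets contained $0$, two faces would cover $\{1,\dots,m\}$, contrary to $m\ge7$. So exactly one index $j$ has $0\in R_j$. This index is locally constant on $\Omega$, since it is determined by a strict inequality. The set $R_j\setminus\{0\}$ is nonempty, because the other set does not contain $\{1,\dots,m\}$.

Let $\rho_i(\theta)$ be proportional to $\max(0,L_j(e_i)-1/4)$ for $1\le i\le m$. Its support is the face $R_j\setminus\{0\}$. If $\rho_i>0$, then $\{0,i\}\subseteq R_j$, so $g(\xi_{\{0,i\}})>1/4$. $\blacksquare$

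**Lemma 8.** *There are a rational $\alpha_0>0$ and a continuous map $\Theta$ from $\Sigma$ to parameters with outer weights $1$, such that*
$$\|\alpha\,g(\cdot;\Theta(\lambda))-y^0-\alpha\zeta_u\|_\infty\le1$$
*whenever $0\le\alpha\le\alpha_0$ and $u\in[0,1]^m$ equals $1$ on the support of $\lambda$.*

*Proof.* Let $g=\sigma(L_1)+\sigma(L_2)$. The affine functions $L_j$ are given by $L_1(e_0)=1$, $L_2(e_0)=-m$ and, for $i\ge1$,
$$L_1(e_i)=-m+(m+1)\operatorname{clip}(6\lambda_i),\qquad L_2(e_i)=1-(m+1)\operatorname{clip}(6\lambda_i-1).$$
All these values lie in $[-m,1]$. Hence $L_j(\xi_T)\le0$ whenever $L_j(e_i)=-m$ for some $i\in T$. We evaluate $g$ at the marked points.

- At each positive point, one of $L_1,L_2$ equals $1$, so $g\ge1$.
- Some $\lambda_i$ equals $0$ and some $\lambda_i$ is at least $1/3$. Hence $g(\xi_{\{1,\dots,m\}})=0$.
- Every nonempty non-face $T$ contains an $i$ with $\lambda_i=0$. Hence $g(\xi_{\{0\}\cup T})=0$.
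- At switch $i$ we have $g\le1$, and $g=0$ if $\lambda_i=0$. Hence $g\le u_i$.

Thus $h=g-\zeta_u$ is at least $1/8$ at the positive points and at most $-1/8$ at the other marked points. The functions $h$ are bounded and Lipschitz, uniformly in $\lambda$ and $u$. So $h$ and $y^0$ have the same sign on a fixed open neighborhood of the marked points.

On this neighborhood, $|y^0-\alpha h|\le\max(|y^0|,\alpha|h|)$. Outside it, $|y^0|$ is bounded by a constant less than $1$. Any sufficiently small $\alpha_0$ therefore works. $\blacksquare$

**The encoding.** Let $v_1,\dots,v_\ell$ be the closed edge path associated with $M$, with indices taken modulo $\ell$. Repeating vertices if necessary, assume $\ell\ge3$. Write the polar angle of $I\in[-1,1]^2$ as $2\pi\tau/\ell$, where $\tau\in\mathbb R/\ell\mathbb Z$. Let $|\tau-k|$ denote distance on this circle. Define
$$u_i(I)=1-\chi(4|I|-1)\prod_{k:\,v_k=i}\chi(3|\tau-k|-2),\qquad z^M(x,I)=\chi(3-4|I|)\,\zeta_{u(I)}(x).$$

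Take $\eta=1$, $c=1/8$ and $\alpha_0$ from Lem. 8. Let $\theta_0$ have outer weights $1$ and all other parameters $0$. A selector $S$ satisfies $W_M$ if two conditions hold:

- $S$ maps the disc $|I|\le1/2$ into $\Omega$;
- for each $k$, the map $\rho\circ S$ sends the arc $\{|I|=1/2,\ k\le\tau\le k+1\}$ into the simplex spanned by $v_k$ and $v_{k+1}$.

Let $\gamma:\mathbb R/\ell\mathbb Z\to\Sigma$ traverse the edge path, resting at $v_k$ while $|\tau-k|\le1/3$.

*(E1).* Each factor is constant near the points where its argument is not smooth, and $u\equiv1$ for $|I|\le1/4$. So $z^M$ is smooth. It vanishes for $|I|\ge3/4$. Near any $\tau$, at most three factors of the product are nonconstant. The encoding is therefore smooth, with $\kappa(M)=\ell$.

*(E2).* If $M$ halts, $\gamma$ is null-homotopic. Hence there is a continuous $\Lambda:\mathcal I\to\Sigma$ that equals $\gamma(\tau)$ for $|I|\ge1/4$.

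We claim that $u(I)=1$ on the support of $\Lambda(I)$. This is clear for $|I|\le1/4$. Otherwise, each vertex in the support is some $v_k$ with $|\tau-k|<2/3$, and the corresponding factor of the product vanishes.

Now multiply the inner weights and biases of $\Theta(\Lambda(I))$ by $\alpha\chi(3-4|I|)$. By Lem. 8 and the homogeneity of ReLU, this selector has error at most $1$. It equals $\theta_0$ for $|I|\ge3/4$.

*(E3).* Suppose that the error is at most $1+\alpha/8$, and divide the outer weights by $\alpha$. For $|I|\le1/2$, evaluation at the marked points shows that the resulting parameters lie in $\Omega$. It also gives $g\le1/4$ at each switch $i$ with $u_i(I)=0$. On the $k$-th arc, $u_i=0$ for all $i\notin\{v_k,v_{k+1}\}$. Lem. 7 now gives $W_M$.

*(E4).* The restriction of $\rho\circ S$ to the circle $|I|=1/2$ is null-homotopic, since it extends over the disc. On each arc it takes values in the same simplex as $\gamma$, so a straight-line homotopy joins the two loops. Thus $\gamma$ is null-homotopic, and $M$ halts.

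*(E5).* The map $\rho$ is semialgebraic, and the arcs have computable algebraic endpoints. For each architecture, the existence of weights satisfying $W_M$ is again a first-order sentence.

**Conclusion.** Let $y$ be the smooth target of Lem. 1. Use the selectors of (E2) on all the cubes $\mathcal I_i$, and use $\theta_0$ elsewhere. On $\mathcal I_i$ this map differs from $\theta_0$ by $O(\alpha_i)$, so it is continuous also at $I=0$. Its error is at most $1$.

Conversely, the task at $I=0$ is $y^0$. A network at distance less than $1$ from $y^0$ would be positive at $e_0,\dots,e_m$ and negative at $\xi_{\{1,\dots,m\}}$. It would then have a negative outer weight, contradicting $(*)$. Hence $d(\mathcal G_2;y)=1=\eta$, and Lem. 1 shows that $N(\epsilon;y,\mathcal G_2)$ grows uncomputably. $\blacksquare$

### B.5 Proof of Thm. 4

In either encoding, take $y^M=y^0+\alpha_0z^M$ and $c'=c\alpha_0$. We first check that $d(\mathcal G;y^M)=\eta$, whether or not $M$ halts.

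In Sec. B.3, every task belongs to $\mathcal G_n$, so this error is $0$. The target is determined by $Q$ and three coordinates of $P$.

In Sec. B.4, every vector $u(I)$ has a coordinate equal to $1$. Applying Lem. 8 with $\lambda$ equal to that vertex gives $d(\mathcal G_2;y^M)\le1$. Equality holds because the tasks on $\partial\mathcal I$ equal $y^0$.

If $M$ halts, (E2) gives a selector with error $\eta$. If some selector has error at most $\eta+c'$, then $M$ halts by (E3) and (E4). $\blacksquare$
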